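\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tL}{\tilde\Lambda}
\title{A time-reversal proof of the risk bounds for\\ stochastic gradient descent with initial regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dimension-free bounds of \citet{K26} on the expected excess risk of stochastic gradient descent with initial regularization (SGDIR) for the squared loss. The proof rests on one telescoping inequality for noiseless, unregularized stochastic gradient descent, applied to the training samples both in their natural order and in reverse order. It treats the noiseless and noisy cases together and needs no recursion on covariance operators. The assumptions are unchanged and the constants are smaller. The noiseless rates of order \(m^{-2}\log^{2}m\) and \(m^{-3+\epsilon}\), for \(3m\) samples under source and capacity assumptions, follow.
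\end{abstract}
Keywords: stochastic gradient descent, least-squares, noiseless model, time reversal

\section{Introduction}
Least-squares regression is the basic setting in which to ask how well stochastic gradient descent (SGD) generalizes after one pass over the data. Consider a real separable Hilbert space \(\cH\) and a square-integrable feature-response pair \((x,y)\) with values in \(\cH\times\mathbb{R}\). Given independent copies \((x_t,y_t)_{t\ge0}\) of this pair, one seeks a vector \(\theta\in\cH\) whose loss \(L(\theta):=\frac12E[(y-\langle x,\theta\rangle)^2]\) is nearly minimal.

In finite dimension, \citet{BM13} obtain an \(O(1/n)\) rate for averaged SGD with \(n\) samples, and \citet{JKKNS18} study tail-averaging. Dimension-free bounds are given by \citet{DB16}, \citet{DFB17} and \citet{ZWBGK23} for averaged iterates, and by \citet{BBG20} and \citet{VPF21} for non-averaged iterates in the noiseless model. \citet{K26} shows that faster noiseless rates can be reached by regularizing during an initial phase only. This algorithm, called SGDIR, has a step size \(\gamma>0\), a regularization parameter \(\Lambda>0\) and a phase length \(m\). It starts from \(\theta_0=0\) and sets
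\begin{equation}\label{eq:rec}
\theta_{t+1}=(1-\gamma\lambda_t)\theta_t-\gamma(\langle x_t,\theta_t\rangle-y_t)x_t,
\qquad \lambda_t:=\mathbf{1}(t<m)\Lambda .
\end{equation}
Its output is \(\bar\theta_{2m:3m}:=m^{-1}\sum_{t=2m}^{3m-1}\theta_t\). In the noiseless case one may also output \(\theta_N\), where \(N\) is uniform on \(\{2m,\dots,3m-1\}\) and independent of the samples.

\subsection{Contributions}
The main result of \citet[Theorems 1 and 2]{K26} bounds the expected excess risk of these two estimators. Its proof uses ten auxiliary lemmas. It runs three separate inductions on the second moments of the iterates, two of which propagate a pair of coupled operator inequalities, and it merges the outcomes through the operator monotonicity of the inverse. We know of no other proof. This paper offers the following.
\begin{enumerate}
\item We prove both theorems, under the same assumptions and with smaller constants, from a single variance estimate. A regularized step is a scalar multiple of an unregularized one, so a perturbation propagates through a product of unregularized steps, up to a deterministic discount. The adjoint of this product is noiseless SGD run on the samples in reverse order. The telescoping inequality that bounds the cumulative risk of noiseless SGD therefore also bounds the variance of SGDIR. This removes the three inductions and the merging step.
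\item We deduce the convergence rates of \citet[Theorem 3]{K26}, again with smaller constants.
\end{enumerate}
No result on SGD is assumed. The lower bounds of \citet[Theorems 4 and 5]{K26}, for ridge regression and for arbitrary estimators, are separate results that we do not revisit.

\subsection{Other related work}
\citet{MMOWPK25} simplify the analysis of \citet{ZWBGK23} by following only the diagonal of the covariance of the iterates, and \citet{ZLG26} sharpen the bounds of \citet{ZWBGK23} for tail-averaging. Both papers concern unregularized SGD. They take \(x\) Gaussian, or assume that \(E[\langle x,Mx\rangle x\otimes x]\) is at most a constant times \(E[\langle x,Mx\rangle]E[x\otimes x]\) for every positive semidefinite \(M\). Here only the case \(M=I\) is available, and it does not give a closed recursion for the diagonal.

Section~\ref{se:notation} fixes the setting, and Section~\ref{se:risk} establishes the risk bounds. Section~\ref{se:rates} turns them into rates and traces the origin of each ingredient of the proof. Section~\ref{se:conclusion} contains closing remarks, and the appendix proves the variance estimate.

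\section{Notation and main assumptions}\label{se:notation}
We write \(u\otimes v\) for the operator \(w\mapsto\langle v,w\rangle u\), \(\preccurlyeq\) for the positive semidefinite order, and \(M+\lambda\) for \(M+\lambda I\). For a positive semidefinite \(M\), put \(\|v\|_M^2:=\langle v,Mv\rangle\) and \(\var_M(\psi):=E[\|\psi-E[\psi]\|_M^2]\). The trace-class operator \(\Sigma:=E[x\otimes x]\) has an orthonormal eigenbasis \((e_i)_{i\in J}\), with eigenvalues \(\mu_1\ge\mu_2\ge\dots\ge0\). We leave aside the case \(\Sigma=0\), in which \(L\) is constant. The hypotheses of \citet{K26}, stated next, are in force throughout.
\begin{description}
\item[Assumption A1.] The loss \(L\) has a minimizer \(\theta^*\in\cH\). For some \(R>0\) and \(\sigma\ge0\), and with \(\xi:=y-\langle x,\theta^*\rangle\),
\begin{equation}\label{eq:A1}
E[\|x\|^2x\otimes x]\preccurlyeq R^2\Sigma
\qquad\text{and}\qquad
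E[\xi^2x\otimes x]\preccurlyeq\sigma^2\Sigma .
\end{equation}
\end{description}
The parameters of the algorithm satisfy
\begin{equation}\label{eq:param}
m\ge3,\qquad \gamma(R^2+\Lambda)\le1,\qquad \Lambda\ge\frac{\log m}{\gamma m}.
\end{equation}

The gradient of \(L\) vanishes at \(\theta^*\). Hence \(E[yx]=\Sigma\theta^*\), and the excess risk \(\cR(\theta):=L(\theta)-L(\theta^*)\) equals \(\frac12\|\theta-\theta^*\|_\Sigma^2\). We have \(\mu_i\le R^2\), because \(\mu_i^2\le E[\langle x,e_i\rangle^4]\le R^2\mu_i\). Taking traces in \eqref{eq:A1} shows that \(\|x\|^2\) and \(\xi x\) are square-integrable. By independence of the samples, so are all the random vectors below.

\section{Bounding the expected excess risk}\label{se:risk}
We first bound the bias and variance of a single iterate, and then derive the two theorems. Their statements involve
\[
\tL:=\frac1{\gamma m}\tr\left[\Sigma^2\left(\Sigma+\frac1{4\gamma m}\right)^{-2}\right]
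\]
and the two quantities
\[
B:=\|(I-\gamma\Sigma)^m\theta^*\|_\Sigma^2,
\qquad
V:=\Lambda^2\tL\,\|(\Sigma+\Lambda)^{-1}(\Sigma+\tL)^{-1/2}\theta^*\|_\Sigma^2 .
\]

\subsection{Bias and variance of an iterate}
The linear part of \eqref{eq:rec} is \((1-\gamma\lambda_t)P_t\), where
\[
P_t:=I-\eta_t\,x_t\otimes x_t,\qquad \eta_t:=\frac{\gamma}{1-\gamma\lambda_t}.
\]
The self-adjoint operator \(P_t\) is a step of noiseless unregularized SGD, and \(0<\eta_t\le1/R^2\) by \eqref{eq:param}. Lemma~\ref{le:telescope} bounds the cumulative risk of such steps, taken in any order.

\begin{lemma}\label{le:telescope}
Let \(t_1,\dots,t_k\) be distinct indices and \(\tau:=\sum_{j=1}^k\eta_{t_j}\). Fix \(u_0\in\cH\) and set \(u_j:=P_{t_j}u_{j-1}\) for \(1\le j\le k\). Then \(E[\|u_k\|^2]\le\|u_0\|^2\) and
\[
\sum_{j=1}^k\eta_{t_j}E[\|u_{j-1}\|_\Sigma^2]\le\sum_{i\in J}\min(1,2\tau\mu_i)\langle u_0,e_i\rangle^2 .
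\]
\end{lemma}
\begin{proof}
By \eqref{eq:A1}, \(E[P_t^2]\preccurlyeq I-2\eta_t\Sigma+\eta_t^2R^2\Sigma\preccurlyeq I-\eta_t\Sigma\). As \(P_{t_j}\) is independent of \(u_{j-1}\),
\[
\eta_{t_j}E[\|u_{j-1}\|_\Sigma^2]\le E[\|u_{j-1}\|^2]-E[\|u_j\|^2].
\]
The sum of the left-hand sides is thus at most \(\|u_0\|^2-E[\|u_k\|^2]\), which is in particular nonnegative. By Jensen's inequality, this difference is at most
\[
\|u_0\|^2-\|E[u_k]\|^2=\sum_{i\in J}\Big(1-\prod_{j=1}^k(1-\eta_{t_j}\mu_i)^2\Big)\langle u_0,e_i\rangle^2 .
\]
Since \(0\le\eta_t\mu_i\le1\), the product is at least \(\max(0,1-2\tau\mu_i)\).
\end{proof}

Set \(q:=1-\gamma\Lambda\) and \(\beta_t:=q^{\max(m-1-t,0)}\). Thus \(\beta_t\le1\) is the product of the scalars \(1-\gamma\lambda_j\) over \(j>t\). Lemma~\ref{le:bias} shows that the bias \(b_t:=\theta^*-E[\theta_t]\), discounted by \(\beta_t\), is controlled at all times by the fixed vector \(h:=\Lambda(\Sigma+\Lambda)^{-1}\theta^*\).

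\begin{lemma}\label{le:bias}
We have \(\|b_t\|_\Sigma^2\le B\) for \(t\ge2m\), and \(\beta_t|\langle b_t,e_i\rangle|\le2|\langle h,e_i\rangle|\) for \(t\ge0\) and \(i\in J\).
\end{lemma}
\begin{proof}
Taking expectations in \eqref{eq:rec} gives \(b_{t+1}=(I-\gamma(\Sigma+\lambda_t))b_t+\gamma\lambda_t\theta^*\), with \(b_0=\theta^*\). Hence \(b_t=(I-\gamma\Sigma)^{t-m}b_m\) for \(t\ge m\), and
\begin{equation}\label{eq:mean}
\langle b_t,e_i\rangle=\frac{\Lambda+\mu_i(q-\gamma\mu_i)^t}{\Lambda+\mu_i}\langle\theta^*,e_i\rangle,\qquad 0\le t\le m .
\end{equation}
As \(0\le q-\gamma\mu_i\le q\le1\), the fraction lies in \([0,1]\), which gives the first claim. It suffices to check the second for \(t\le m\). There it follows from \eqref{eq:mean}, because \eqref{eq:param} implies
\[
\beta_t\mu_i(q-\gamma\mu_i)^t\le R^2q^{m-1}\le\frac{q^m}{\gamma}\le\frac1{\gamma m}\le\Lambda .\qedhere
\]
\end{proof}

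We turn to the fluctuation \(\epsilon_t:=\theta_t-E[\theta_t]\). Substituting \(\theta_t=E[\theta_t]+\epsilon_t\) in \eqref{eq:rec} and centering yields
\begin{equation}\label{eq:fluct}
\epsilon_{t+1}=(1-\gamma\lambda_t)P_t\epsilon_t+\gamma(g_t-E[g_t]),
\qquad g_t:=(y_t-\langle x_t,E[\theta_t]\rangle)x_t .
\end{equation}
The vector \(g_t\) depends on the sample \((x_t,y_t)\) only, and has the law of \((\xi+\langle x,b_t\rangle)x\). We measure \(\epsilon_t\) in the seminorm that Lemma~\ref{le:telescope} produces for \(\tau=\gamma m\). To this end, define the operator \(Q\) by
\[
Qe_i:=\min(1,2\gamma m\mu_i)\,e_i,\qquad i\in J.
\]
Lemma~\ref{le:variance} is proved in the appendix by running Lemma~\ref{le:telescope} backwards in time.

\begin{lemma}\label{le:variance}
For \(2m\le t\le3m\), we have \(E[\|\epsilon_t\|_Q^2]\le\frac{15}2\gamma^2m\,(4R^2V+\sigma^2\tL)\).
\end{lemma}

\subsection{The noiseless process}
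Let \((w_t)_{t\ge0}\) be the sequence generated by \eqref{eq:rec} from the responses \(\langle x_t,\theta^*\rangle\) instead of \(y_t\). Theorem~\ref{th:noiseless} is Theorem~1 of \citet{K26}, where the bound is \(4B+16\gamma R^2V\).

\begin{theorem}\label{th:noiseless}
Under Assumption~A1 and \eqref{eq:param}, we have \(E[\cR(w_N)]\le B+15\gamma R^2V\).
\end{theorem}
\begin{proof}
The pair \((x,\langle x,\theta^*\rangle)\) satisfies Assumption~A1 with the same \(\theta^*\) and \(R\), and with \(\sigma=0\). We may therefore suppose that \(y=\langle x,\theta^*\rangle\), \(\sigma=0\) and \(w_t=\theta_t\). For \(t\ge m\), we then have \(w_{t+1}-\theta^*=P_t(w_t-\theta^*)\) and \(\eta_t=\gamma\). Lemma~\ref{le:telescope}, applied conditionally on \(w_{2m}\) with the indices \(2m,\dots,3m-1\), gives
\[
2\gamma mE[\cR(w_N)]\le E[\|w_{2m}-\theta^*\|_Q^2]=\|b_{2m}\|_Q^2+E[\|\epsilon_{2m}\|_Q^2].
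\]
Since \(Q\preccurlyeq2\gamma m\Sigma\), Lemmas~\ref{le:bias} and \ref{le:variance} bound the right-hand side by \(2\gamma mB+30\gamma^2mR^2V\).
\end{proof}

\subsection{Incorporating noise}
Denote by \(\bar\theta_{2m:3m}^{(m')}\) the mean of \(m'\) independent copies of \(\bar\theta_{2m:3m}\). Theorem~\ref{th:main} is Theorem~2 of \citet{K26}, with the constants \(4\), \(128\) and \(16\) lowered to \(1\), \(60\) and \(15\).

\begin{theorem}\label{th:main}
Under Assumption~A1 and \eqref{eq:param}, we have
\begin{equation}\label{eq:mainBias}
\|E[\bar\theta_{2m:3m}]-\theta^*\|_\Sigma^2\le B
\end{equation}
and
\begin{equation}\label{eq:mainVar}
\var_\Sigma(\bar\theta_{2m:3m})\le60\gamma R^2V+15\gamma\sigma^2\tL .
\end{equation}
In addition, for every integer \(m'\ge1\),
\begin{equation}\label{eq:mainTotal}
E\big[\cR(\bar\theta_{2m:3m}^{(m')})\big]=\frac12\|E[\bar\theta_{2m:3m}]-\theta^*\|_\Sigma^2+\frac1{2m'}\var_\Sigma(\bar\theta_{2m:3m}).
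\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{le:bias} and convexity give \eqref{eq:mainBias}. By \eqref{eq:fluct}, \(E[\epsilon_t\mid\epsilon_j]=(I-\gamma\Sigma)^{t-j}\epsilon_j\) for \(t\ge j\ge m\). Expanding the square and summing a geometric series, we get
\[
m^2\var_\Sigma(\bar\theta_{2m:3m})
\le2\sum_{j=2m}^{3m-1}\sum_{t=j}^{3m-1}E[\langle\epsilon_j,\Sigma\epsilon_t\rangle]
=\frac2\gamma\sum_{j=2m}^{3m-1}E\big[\langle\epsilon_j,(I-(I-\gamma\Sigma)^{3m-j})\epsilon_j\rangle\big].
\]
Bernoulli's inequality shows that \(I-(I-\gamma\Sigma)^{3m-j}\preccurlyeq Q\), so \eqref{eq:mainVar} follows from Lemma~\ref{le:variance}. Finally, averaging \(m'\) independent copies preserves the mean and divides the variance by \(m'\), which gives \eqref{eq:mainTotal}.
\end{proof}

\begin{remark}
The lower bound on \(\Lambda\) in \eqref{eq:param} enters only in the last display of the proof of Lemma~\ref{le:bias}. In Theorems~\ref{th:noiseless} and \ref{th:main}, it can thus be weakened to \(\mu_1(1-\gamma\Lambda)^{m-1}\le\Lambda\).
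\end{remark}

\section{Convergence results}\label{se:rates}
Passing from Theorem~\ref{th:noiseless} to rates takes only scalar estimates of \(B\), \(V\) and \(\tL\). These are essentially those of \citet[Lemmas 4 and 5]{K26}, and we prove them for completeness.

\subsection{Capacity and source assumptions}
\begin{description}
\item[Assumption Ac.] For some \(\alpha\ge1\) and \(c>0\), the eigenvalues satisfy \(\mu_i\le ci^{-\alpha}\), \(i\in J\).
\item[Assumption As.] For some \(r\ge-1/2\), we can write \(\theta^*=\Sigma^rv^*\) with \(\|v^*\|^2\le\rho^*\). When \(r<0\), this equality is read as \(v^*=\Sigma^{-r}\theta^*\).
\end{description}

\subsection{Implications on convergence}
Theorem~\ref{th:rates} implies Theorem~3 of \citet{K26}, in which both terms in parentheses carry the constant \(16\).

\begin{theorem}\label{th:rates}
Let Assumptions~A1 and As and \eqref{eq:param} hold, with \(\Lambda=\log(m)/(\gamma m)\). For \(-1/2\le r\le1/2\),
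\[
E[\cR(w_N)]\le\frac{\rho^*}{(\gamma m)^{2r+1}}\left(1+15\gamma R^2(\log m)^{2r+1}\right).
\]
For \(1/2\le r\le1\), and under the additional Assumption~Ac,
\[
E[\cR(w_N)]\le\frac{\rho^*}{(\gamma m)^{2r+1}}\left(1+15\gamma R^2(\log m)^2(4c\gamma m)^{\frac{2r-1}\alpha}\right).
\]
\end{theorem}
\begin{proof}
Put \(p:=2r+1\in[0,3]\). As \(\mu_i\langle\theta^*,e_i\rangle^2=\mu_i^p\langle v^*,e_i\rangle^2\) whenever \(\mu_i>0\),
\[
B\le\rho^*\sup_{\mu>0}\mu^pe^{-2\gamma m\mu},
\qquad
V\le\rho^*\sup_{\mu>0}\frac{\Lambda^2\tL\mu^p}{(\mu+\Lambda)^2(\mu+\tL)} .
\]
For \(z>0\) we have \(z\le e^{z/2}\), hence \(z^p\le e^{2z}\), and so \(B\le\rho^*(\gamma m)^{-p}\). If \(p\le2\), the inequality \(\mu^p\Lambda^{2-p}\le(\mu+\Lambda)^2\) gives \(V\le\rho^*\Lambda^p\). If \(p\ge2\), the inequality \(\mu^{p-2}\tL^{3-p}\le\mu+\tL\) gives \(V\le\rho^*\Lambda^2\tL^{p-2}\). Under Assumption~Ac, comparison with a beta integral yields
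\[
\gamma m\tL\le\int_0^\infty\Big(1+\frac{z^\alpha}{4c\gamma m}\Big)^{-2}dz
=(4c\gamma m)^{1/\alpha}\,\Gamma\Big(1+\frac1\alpha\Big)\Gamma\Big(2-\frac1\alpha\Big)\le(4c\gamma m)^{1/\alpha},
\]
because \(\Gamma\le1\) on \([1,2]\). It remains to insert these bounds in Theorem~\ref{th:noiseless}.
\end{proof}

For a fixed \(\gamma\le1/(2R^2)\), this choice of \(\Lambda\) satisfies \eqref{eq:param} for all \(m\ge3\). The rate is then \(O(m^{-2}\log^2m)\) when \(r=1/2\), and \(O(m^{-3+\epsilon})\) for every \(\epsilon>1/\alpha\) when \(r=1\). By convexity of \(\cR\), the average of \(w_{2m},\dots,w_{3m-1}\) obeys the same bounds.

\subsection{Relation with previous work}
Three of our steps have counterparts in \citet{K26}. For a constant step size, Lemma~\ref{le:telescope} is a variant of Lemma~10 of that paper. Its proof here, by telescoping and then comparing with gradient descent, is in the spirit of \citet{ZWBGK23} and \citet{MMOWPK25}. Formula \eqref{eq:mean} appears in the proof of \citet[Lemma 13]{K26}. The summation of covariances in the proof of Theorem~\ref{th:main} is standard; see \citet[Lemma 18]{K26} and \citet{ZWBGK23}.

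The simplification is in the variance estimate. \citet{K26} treats \(w_t-E[w_t]\) and \(\theta_t-w_t\) separately. For the former, one induction bounds the trace of the covariance (Lemma~14), and another bounds the covariance simultaneously by multiples of \(I\) and of \(\Sigma\) (Lemmas~9, 15 and 16). A third induction deals with the latter (Lemma~17). An operator inequality for combining two upper bounds (Lemma~12) is invoked three times. Lemma~\ref{le:variance} replaces all of this by reusing Lemma~\ref{le:telescope} and splitting a vector into two parts.

The devices in the proof of Lemma~\ref{le:variance} have been used for other purposes. Expanding the iterates in products of random operators is classical \citep[e.g.,][]{BM13}, and backward running products occur in the study of linear functionals of SGD by \citet{ABG25}. Trading weight decay for a rescaling and a larger step size is a familiar idea \citep[e.g.,][]{LA20}. Our splitting is a smooth version of the head-tail decomposition of \citet{ZWBGK23}, and is the optimal one in the variational formula for the parallel sum of \citet{AD69}.

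\section{Conclusion}\label{se:conclusion}
The risk bounds for SGDIR follow from an explicit formula for the mean and from one telescoping inequality. Read forwards in time, this inequality bounds the risk of a random iterate. Read backwards, it bounds the total effect of past samples on an iterate, and produces the effective dimension \(\gamma m\tL\). Both uses control sums over time, so the argument does not settle the question about the last iterate of SGDIR raised by \citet{K26}.

\appendix
\section{Proof of Lemma \ref{le:variance}}
Fix \(t\in[2m,3m]\). For \(0\le s<t\), let \(\Pi_s:=P_{t-1}\cdots P_{s+1}\), with \(\Pi_{t-1}:=I\), and let \(W_s:=E[\Pi_s^*Q\Pi_s]\). Since \(0\preccurlyeq Q\preccurlyeq I\), the first claim of Lemma~\ref{le:telescope} gives \(0\preccurlyeq W_s\preccurlyeq I\). Unrolling \eqref{eq:fluct} from \(\epsilon_0=0\) yields
\[
\epsilon_t=\gamma\sum_{s=0}^{t-1}\beta_s\Pi_s(g_s-E[g_s]).
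\]
The centered vector \(g_s-E[g_s]\) is independent of the samples of index larger than \(s\), and these determine \(\Pi_s\) and all later terms of the sum. The cross terms in \(E[\|\epsilon_t\|_Q^2]\) therefore vanish, and
\begin{equation}\label{eq:orth}
E[\|\epsilon_t\|_Q^2]=\gamma^2\sum_{s=0}^{t-1}\var_{W_s}(\beta_sg_s)
\le\gamma^2\sum_{s=0}^{t-1}E\big[(\beta_s\xi+\langle x,\beta_sb_s\rangle)^2\|x\|_{W_s}^2\big].
\end{equation}

\paragraph{Reversing time.} We claim that
\begin{equation}\label{eq:trace}
\sum_{s=0}^{t-1}\tr[W_s\Sigma]\le\frac94m\tL .
\end{equation}
Computing the trace in the basis \((e_i)\) gives
\[
\tr[W_s\Sigma]=E\big[\tr[Q\Pi_s\Sigma\Pi_s^*]\big]=\sum_{i\in J}\min(1,2\gamma m\mu_i)\,E[\|\Pi_s^*e_i\|_\Sigma^2].
\]
The vectors \(\Pi_s^*e_i=P_{s+1}\cdots P_{t-1}e_i\), for \(s=t-1,t-2,\dots\), are the vectors \(u_0,u_1,\dots\) of Lemma~\ref{le:telescope}, with \(u_0=e_i\) and the indices \(t-1,t-2,\dots\). Hence, for \(0\le l<t\),
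\[
\sum_{s=l}^{t-1}\eta_sE[\|\Pi_s^*e_i\|_\Sigma^2]\le\min\Big(1,\,2\mu_i\sum_{s=l}^{t-1}\eta_s\Big).
\]
Add \(q\) times the case \(l=0\) to \(1-q\) times the case \(l=m\). As \(q\eta_s+(1-q)\mathbf{1}(s\ge m)\eta_s=\gamma\) for every \(s\), and \(\min(1,\cdot)\) is concave, we obtain
\[
\gamma\sum_{s=0}^{t-1}E[\|\Pi_s^*e_i\|_\Sigma^2]\le\min(1,2\gamma t\mu_i).
\]
With \(z_i:=\gamma m\mu_i\), and because \(t\le3m\), it follows that
\[
\gamma\sum_{s=0}^{t-1}\tr[W_s\Sigma]\le\sum_{i\in J}\min(1,2z_i)\min(1,6z_i)
\le\sum_{i\in J}\Big(\frac{6z_i}{1+4z_i}\Big)^2=\frac94\gamma m\tL .
\]
The second inequality holds term by term: for \(z\) in \([0,\frac16]\), \([\frac16,\frac12]\) and \([\frac12,\infty)\), it reduces to \((1+4z)^2\le3\), \((8z-1)(2z-1)\le0\) and \(1+4z\le6z\), respectively. This proves \eqref{eq:trace}.

\paragraph{Splitting the bias.} For any fixed \(a\in\cH\), \eqref{eq:A1} implies the three bounds
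\begin{equation}\label{eq:three}
\begin{aligned}
E[\xi^2\|x\|_{W_s}^2]&\le\sigma^2\tr[W_s\Sigma],\\
E[\langle x,a\rangle^2\|x\|_{W_s}^2]&\le R^2\|a\|^2\tr[W_s\Sigma],\\
E[\langle x,a\rangle^2\|x\|_{W_s}^2]&\le R^2\|a\|_\Sigma^2,
\end{aligned}
\end{equation}
where the second uses \(\langle x,a\rangle^2\le\|x\|^2\|a\|^2\) and the third uses \(W_s\preccurlyeq I\). Let \(S:=\Sigma(\Sigma+\tL)^{-1}\), and split \(\beta_sb_s\) into \(a_s:=S\beta_sb_s\) and \(a_s':=(I-S)\beta_sb_s\). Since \(S\) is diagonal in the basis \((e_i)\), Lemma~\ref{le:bias} gives
\[
\|a_s\|\le2\|Sh\|,\qquad \|a_s'\|_\Sigma\le2\|(I-S)h\|_\Sigma .
\]
By \(\beta_s\le1\) and the Cauchy--Schwarz inequality with the weights \(\frac3{10}+\frac3{10}+\frac25=1\),
\[
(\beta_s\xi+\langle x,\beta_sb_s\rangle)^2\le\tfrac{10}3\xi^2+\tfrac{10}3\langle x,a_s\rangle^2+\tfrac52\langle x,a_s'\rangle^2 .
\]
We insert this in \eqref{eq:orth} and apply the bounds \eqref{eq:three} to the three terms, in order. Using \eqref{eq:trace} and \(t\le3m\), we get
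\begin{align*}
\gamma^{-2}E[\|\epsilon_t\|_Q^2]
&\le\tfrac{10}3\big(\sigma^2+4R^2\|Sh\|^2\big)\cdot\tfrac94m\tL+10R^2\|(I-S)h\|_\Sigma^2\cdot3m\\
&=\tfrac{15}2m\Big(\sigma^2\tL+4R^2\big(\tL\|Sh\|^2+\|(I-S)h\|_\Sigma^2\big)\Big).
\end{align*}
The lemma follows, because
\[
\tL\|Sh\|^2+\|(I-S)h\|_\Sigma^2
=\sum_{i\in J}\frac{\tL\mu_i^2+\tL^2\mu_i}{(\mu_i+\tL)^2}\langle h,e_i\rangle^2
=\sum_{i\in J}\frac{\tL\mu_i}{\mu_i+\tL}\langle h,e_i\rangle^2=V. \tag*{\(\square\)}
\]

\end{document}
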